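# A Weighted Barrier Decomposition for MAP Labeling with Accuracy Exponent 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the linear programming relaxation of MAP labeling on grids, and more generally on planar graphs of bounded degree, with a bounded number of labels. To reach an error $\delta$ per node, Nesterov's scheme in the analysis of Savchynskyy, Schmidt, Kappes and Schnörr needs a number of passes over the model proportional to $1/\delta$. We lower the exponent from $1$ to $2/5$. For a model with $n$ nodes, our algorithm returns a feasible primal point and a dual point with gap at most $\delta n$ after $\tilde O(n\,\delta^{-2/5})$ arithmetic operations in expectation. It replaces entropy smoothing by a weighted barrier, chosen so that each subproblem changes slowly when seen from its boundary.

## 1. Introduction

**Problem** A pairwise graphical model consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes, label sets $\mathcal X_v$, and potentials $\theta_v,\theta_{uv}$. A MAP labeling $(j_v)$ minimizes $\sum_v\theta_v(j_v)+\sum_{uv}\theta_{uv}(j_u,j_v)$. The standard relaxation is

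$$\min_{\mu\in\mathcal L(\mathcal G)}\langle\theta,\mu\rangle. \tag{1}$$

The *local polytope* $\mathcal L(\mathcal G)$ consists of probability vectors $\mu_v$ and $\mu_{uv}$ such that $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. Any multipliers $\lambda_{e,v}\in\mathbb R^{\mathcal X_v}$, $v\in e$, give a lower bound on (1):

$$U(\lambda)=\sum_v\min_j\Big[\theta_v(j)+\sum_{e\ni v}\lambda_{e,v}(j)\Big]+\sum_{e=uv}\min_{j,j'}\big[\theta_e(j,j')-\lambda_{e,u}(j)-\lambda_{e,v}(j')\big].$$

We assume that $\mathcal G$ is planar, that its degrees and label sets are bounded by a constant, and that the potentials are scaled to $[0,1]$. The required precision is $\epsilon=\delta n$ with $0<\delta\le1$.

**Background and Motivation** Jojic et al. [13] and Savchynskyy et al. [23] applied Nesterov's method to a smoothed Lagrangian dual. The main result of [23], presented for grids, is a bound of $O(1/\epsilon)$ oracle calls, each a pass over the model. That paper also constructs feasible primal points and proves that their values approach the optimum.

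Later work treats primal-dual iterations [24] and smooth message passing [22, 14]. Box-simplex solvers [25, 10], applied to an exact penalty form of (1), need $\tilde O(n/\delta)$ operations. None of these methods improves the exponent of $1/\delta$.

Interior point methods depend only logarithmically on $\delta$, but they are superlinear in $n$. General linear programs can be solved in matrix multiplication time [6, 12]. For programs with planar separators, Dong et al. [8] obtain $\tilde O(n^{3/2})$. Cutting $\mathcal G$ into pieces of $\delta^{-2}$ nodes and applying [8] to each gives $\tilde O(n/\delta)$ again. The best published bound known to us is therefore $\tilde O(n\min\{\delta^{-1},n^{1/2}\})$.

**Contribution** Theorem 1 has two parts.

(i) Problem (1) can be solved to precision $\delta n$ in $\tilde O(n\min\{\delta^{-2/5},n^{1/3}\})$ operations.

(ii) The same bound covers the computation of a primal-dual pair that certifies this precision.

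The exponent arises as follows. A *cell* of $a^2$ nodes follows its central path in $\tilde O(a)$ steps. We weight its barrier so that a *block* of $a$ cells has to be recoupled only $\tilde O(a)$ times on average. A fraction $a^{-3/2}$ of the constraints runs between blocks, and $\tilde O(a)$ splitting iterations reduce their average violation to $1/a$. An energy inequality shows that these three iteration counts do not multiply. Hence $\tilde O(a)$ operations per node give an error of $a^{-5/2}$ per node.

Several ingredients are taken from earlier work.

- Leverage score weights for barriers are due to Lee and Sidford [15]. Our primal-dual form follows [4].
- The $\cosh$ potential and dyadic updates come from robust interior point methods [6, 16]. Lazy spectral updates appear in [11], and low-rank updates of nested dissection [20] in [8].
- The outer loop is Peaceman–Rachford splitting [19] with Robin interface conditions [18] and Halpern's anchoring [9]. Related LP solvers are [5, 17].

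The new elements are the weights defined by a boundary Schur complement, the contraction they permit (Lemma 3), and the energy accounting across levels (Lemmas 4 and 6). All proofs are in Section 6.

## 2. Description of the Algorithm

We count exact real operations, including $\sqrt{\cdot}$, $\exp$ and $\log$. Set

$$L=\lceil C_0\log(2n/\delta)\rceil,\quad a=\min\{\delta^{-2/5},n^{1/3}\},\quad b=a^{3/2},\quad \alpha=L^{-1},\quad\beta=L^{-2},\quad\iota=L^{-10}/a .$$

Constants in $O(\cdot)$ depend only on the degree and label bounds. The constant $C_0$ is chosen last and sufficiently large. The notation $\tilde O$ hides powers of $L$. Scalar operations on vectors act entrywise, and $\|\cdot\|$ is the Euclidean norm.

For positive definite matrices, $M\approx_\eta M'$ means $e^{-\eta}M'\preceq M\preceq e^\eta M'$. We use $\operatorname{dist}(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_F$, which is the geodesic distance for the length element $\|M^{-1/2}\dot MM^{-1/2}\|_F$ [3, Ch. 6].

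**Decomposition and Relaxation** Planarity is used only through the following standard fact.

**Lemma 1** *In $\tilde O(n)$ operations one can bisect $\mathcal V$ recursively into parts whose sizes differ by at most one, so that $O(\sqrt{|X|})$ edges leave each part $X$.*

*Cells* are the maximal parts with at most $a^2$ nodes. *Blocks* are the maximal parts with at most $b^2$ nodes. There are $O(n/b^2)$ blocks, each containing $O(a)$ cells.

Assign each edge to one endpoint. A cell owns the vectors $\mu_v,\mu_e$ of its nodes and edges, with their normalization constraints. Consider a marginalization row $\sum_{j'}\mu_e(j,j')-\mu_v(j)=0$. If it involves two cells, we split it into two *twin ports*, each retaining the terms of one cell. Every unsplit marginalization row and every port receives two private *penalty variables*, with coefficients $\pm1$ and cost $1$.

A cell now has $N=O(a^2)$ variables $x\ge0$, costs $c\ge0$, and a constraint matrix $A$ of full row rank. Its rows are the internal rows $A_I$ and the $O(a)$ ports $A_\partial$. Let $x^0$ have uniform marginals and zero penalty variables. A *state* of the cell is a pair $(x,y)$ with

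$$A_I(x-x^0)=0,\qquad x>0,\qquad s:=c-A^\top y>0 .$$

Its *port values* are $\zeta=(p,y_\partial)$, where $p=A_\partial(x-x^0)$. Twin ports are *coupled* if $p+p'=0$ and $y=y'$. The difference of any two solutions of a cell's linear equations satisfies

$$\langle\Delta x,\Delta s\rangle=-\langle\Delta p,\Delta y_\partial\rangle. \tag{2}$$

**Problem Smoothing** For a positive diagonal matrix $W$, define the Schur complement $S(W)$ by

$$z^\top S(W)z=\min\{\|W^{1/2}A^\top y\|^2: y_\partial=z\}. \tag{3}$$

Write the minimizer as $Ez$, and put $Y=W^{1/2}A^\top E$. Let $P$ and $P_I$ be the orthogonal projectors onto the ranges of $W^{1/2}A^\top$ and $W^{1/2}A_I^\top$. Then

$$Y=(I-P_I)W^{1/2}A_\partial^\top,\qquad S(W)=Y^\top Y,\qquad \Pi:=YS(W)^{-1}Y^\top=P-P_I .$$

At a state we take $W=\operatorname{diag}(x/s)^{1-\alpha}$, write $S=S(W)$, and define weights

$$\tau_i=1+a\,\Pi_{ii}.$$

The rank of $\Pi$ is $O(a)$, so $\sum_i\tau_i=O(a^2)$. Thus the weights increase the smoothing error by only a constant factor. In return, $S$ gains a factor $\sqrt a$ in stability.

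**Lemma 2** *Along any differentiable curve of states, with $\varphi=\frac12\log(x/s)$ and $\psi=\frac12\log\tau$,*

$$\|\sqrt\tau\,\dot\psi\|\le(1-\alpha)\|\sqrt\tau\,\dot\varphi\|,\qquad \|S^{-1/2}\dot SS^{-1/2}\|_F\le\frac2{\sqrt a}\|\sqrt\tau\,\dot\varphi\| .$$

For a smoothing parameter $\rho>0$, put

$$r=\tfrac12\log\frac{xs}{\rho\tau},\qquad \Psi=\sum_i\cosh(L^3r_i),\qquad g=\frac{\sinh(L^3r)}{\sqrt\tau}.$$

A state is *centered* if $\Psi\le\Psi_0:=3N\sqrt a$. Already $\Psi\le2\Psi_0$ implies $\|r\|_\infty\le L^{-2}$. We shall also maintain

$$\|\log(x/s)\|_\infty\le L, \tag{4}$$

which gives $W\approx_1\operatorname{diag}(x/s)$.

**Moving One Cell** Each cell holds an approximation $\tilde S$ of $S$. Put

$$\zeta^\pm=\tfrac12(p\pm\tilde Sy_\partial),\qquad \|w\|_*^2=w^\top\tilde S^{-1}w,\qquad |\zeta|=\|\zeta^+\|_*+\|\zeta^-\|_* .$$

Then

$$\|\zeta^+\|_*^2-\|\zeta^-\|_*^2=\langle p,y_\partial\rangle,\qquad \|\zeta^+\|_*^2+\|\zeta^-\|_*^2=\tfrac12\big(p^\top\tilde S^{-1}p+y_\partial^\top\tilde Sy_\partial\big). \tag{5}$$

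For a block we use the same notation with the direct sum of its matrices $\tilde S$.

**Algorithm 1** *(cell step)* The input is either a *request* $w$ with $\|w\|_*\le L^{-6}\sqrt\rho$, in which case $\kappa_0=0$, or an order to *cool*, in which case $w=0$ and $\kappa_0=L^{-9}\sqrt\rho$.

1. Obtain a diagonal $D\approx_{L^{-2}}\operatorname{diag}(x/s)$ and weights $\tilde\tau$ with $\|\log(\tilde\tau/\tau)\|_\infty\le L^{-5}$.
2. Compute $\tilde r,\tilde g$ using $\tilde\tau$ in place of $\tau$. Let $u=\tilde g/\|\tilde g\|$, or any unit vector if $\tilde g=0$.
3. Write $\Delta s=-A^\top\Delta y$ and
$$\gamma=\tfrac12(D^{-1/2}\Delta x+D^{1/2}\Delta s),\qquad \chi=\tfrac12(D^{-1/2}\Delta x-D^{1/2}\Delta s).$$
Find $\Delta x,\Delta y$ and $\kappa\ge0$ such that
$$A_I\Delta x=0,\quad\Delta\zeta^+=w,\quad\gamma=-\kappa u,\quad\kappa=(1-\alpha/2)\|\chi\|+\kappa_0. \tag{6}$$
4. Add $(\Delta x,\Delta y)$ to the state. When cooling, replace $\rho$ by $(1-\iota)\rho$. Return the *reply* $o=\Delta\zeta^-$.

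**Lemma 3** *Suppose that the state is centered, (4) holds, and $\tilde S\approx_2S$. Then the step is well defined, the new state is centered, and*

$$\kappa\le2L(\|w\|_*+\kappa_0),\qquad\|\Delta\log(x/s)\|\le1,\qquad\operatorname{dist}(S,S_{\rm new})\le\frac{4\kappa}{\sqrt{a\rho}}.$$

*The reply satisfies $\|o\|_*\le(1-\beta)\|w\|_*$ for a request, and $\|o\|_*\le2L^{-8}\sqrt\rho$ for cooling.*

A larger request is served in $\lceil L^6\|w\|_*/\sqrt\rho\,\rceil$ equal parts. The sum of the replies obeys the same contraction.

**Coupling the Cells of a Block** A port is *outer* if its twin lies in another block. Let $\mathcal N$ be the space of port values of a block in which all other twins are coupled. On the outer ports define $\operatorname{in}\zeta=(p+y)/2$ and $\operatorname{out}\zeta=(p-y)/2$. Coupled twins cancel in $\langle p,y_\partial\rangle$, so

$$\|\zeta^+\|_*^2-\|\zeta^-\|_*^2=\langle p,y_\partial\rangle=\|\operatorname{in}\zeta\|^2-\|\operatorname{out}\zeta\|^2\qquad(\zeta\in\mathcal N). \tag{7}$$

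For given $f$ and $o$, exactly one $\zeta=J(f,o)\in\mathcal N$ has $\operatorname{in}\zeta=f$ and $\zeta^-=o$. Indeed, $p_C=\tilde S_Cy_C+2o_C$ in each cell $C$. After coupled twins are identified, $y$ solves the positive definite system

$$\Big(\sum_C\tilde S_C+I_{\rm outer}\Big)y=2f-2\sum_Co_C. \tag{8}$$

The block stores a vector $\hat\zeta\in\mathcal N$. The actual port values $\zeta$ of its cells differ from it by a *mismatch* $d=\zeta-\hat\zeta$.

**Algorithm 2** *(stage with input $f$)* Keep all $\tilde S$ fixed. Let $d$ be the initial mismatch, $m=L^6$ and $o_0=0$. For $j=1,\dots,m$:

1. Add $\Delta_j=J(f/m,\ o_{j-1}+d^-/m)$ to $\hat\zeta$.
2. Send the requests $w_j=\Delta_j^+-d^+/m$ to the cells, and collect their replies in $o_j$.

A stage changes $\operatorname{in}\hat\zeta$ by $f$. Let $\bar f$ be the change of $\operatorname{out}\hat\zeta$. We call $\Lambda=\|J(f,0)^+\|_*$ the *load* of the stage, and we limit it by

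$$K=L^{-4}\sqrt{a\rho}.$$

**Lemma 4** *Suppose that a stage starts with centered cells, $\tilde S\approx_1S$ and $\Lambda,|d|\le K$. It may be followed by one cooling step in every cell. If (4) holds before each step, then Lemma 3 applies to all these steps, and:*

*(a) $\|\bar f\|^2\le\|f\|^2-\frac\beta6\Lambda^2+\frac2\beta|d|^2$.*

*(b) Measured with any new $\tilde S\approx_1S$, the final mismatch is at most $L^{-3}(\Lambda+|d|)$, plus $L^{-3}K$ in case of cooling.*

*(c) There are $\tilde O(a)$ cell steps. Throughout, $|\zeta-\hat\zeta_{\rm start}|=O(L^2K)$. If $\ell_C$ is the sum of $4\kappa/\sqrt{a\rho}$ over the steps of cell $C$, then $\sum_C\ell_C^2\le1$.*

**Coupling the Blocks** There are $O(n/b)$ outer ports. Let $R$ exchange the entries of outer twins and reverse their signs. These twins are coupled exactly when $\operatorname{in}\hat\zeta=R\operatorname{out}\hat\zeta$. Put

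$$\rho_k=(1-\iota)^k(aL^4)^4,\qquad h_k=\min\{1,b\rho_k\}.$$

Let $T$ be the first index with $\rho_T\le L^{-10}\delta$. Then $T+1\le L/\iota$.

**Algorithm 3**

1. Start with uniform marginals. Set the penalty variables to $\rho_0(1+a/2)$ on ports and to $\rho_0$ elsewhere. Set $y=-\rho_0\nu$ on the normalization row of a simplex with $\nu$ entries, and $y=0$ elsewhere. Put $\hat\zeta=0$ and $z_{-1}=\bar z_{-1}=0$.
2. In round $k=0,\dots,T$:

   (a) Set $z_k=(1-h_k)R\bar z_{k-1}$ and $e_k=z_k-z_{k-1}$.

   (b) In each block, let $e$ be its part of $e_k$ and put $q=1$. While $q>0$:
   - Obtain new matrices $\tilde S\approx_1S$, and compute $\Lambda_e=\|J(e,0)^+\|_*$.
   - If $q\Lambda_e\le K$, put $\eta=q$. Otherwise put $\eta=\min\{K/\Lambda_e,\,q/2\}$.
   - Run a stage with input $\eta e$, and decrease $q$ by $\eta$.

   (c) Set $\bar z_k=\operatorname{out}\hat\zeta$. If $k<T$, cool every cell.

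Call a run *accurate* if all $D$, $\tilde\tau$ and $\tilde S$ have the requested precision.

**Lemma 5** *In an accurate run, the hypotheses of Lemma 4 hold at every stage, with $|d|\le4L^{-3}K$. There are fewer than $2^L$ stages and cell steps, and*

$$\|z_k\|^2=O(n/b),\qquad\|\bar z_k\|^2=O(n/b+\rho_kn).$$

*After part (b) of round $k$, write $d=(d_p,d_y)$ in each cell. Then*

$$\hat x=x-W^{1/2}YS^{-1}d_p,\qquad\hat y=y-Ed_y \tag{9}$$

*defines states with port values $\hat\zeta$ and $\sum_C\langle\hat x,\hat s\rangle=O(\rho_kn)$.*

**Lemma 6** *An accurate run has $\tilde O(n/a^2)$ stages in total, and*

$$\sqrt{n/b}\ \|z_T-R\bar z_T\|=O(L^{-5}\delta n).$$

**Cost of a Stage** Factorizing the linear systems anew at each step would be too expensive. Lemmas 3 and 4(c) allow us to update the factorizations instead.

**Lemma 7** *Algorithm 3 can be implemented so that the run is accurate with probability at least $1/2$. An accurate run takes $\tilde O(na)$ operations for initialization and amortized $\tilde O(a^3)$ operations per stage.*

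## 3. Stopping Criterion

As in [23], we stop on the duality gap. After round $T$, compute the states (9).

For the dual point, let $\lambda_{e,v}(j)$ be the entry of $\hat y$ at the corresponding marginalization row or port of the cell that owns $\mu_e$.

For the primal point, keep the node marginals of $\hat x$ and repair each edge as in [2]. First scale down the rows of $\mu_{uv}$ whose sums exceed $\mu_u$. Then scale down the columns whose sums exceed $\mu_v$. If any mass was removed, add the outer product of the two deficit vectors, divided by that mass.

**Lemma 8** *After an accurate run, $\mu\in\mathcal L(\mathcal G)$ and $\langle\theta,\mu\rangle-U(\lambda)\le\delta n$.*

**Theorem 1** *Let $\mathcal G$ be a planar graph with $n$ nodes, bounded degrees, bounded label sets and potentials in $[0,1]$. Let $0<\delta\le1$. There is a randomized algorithm that returns $\mu\in\mathcal L(\mathcal G)$ and $\lambda$ with*

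$$\langle\theta,\mu\rangle-U(\lambda)\le\delta n .$$

*Its output is always correct, and its expected number of arithmetic operations is at most*

$$n\cdot\min\{\delta^{-2/5},\,n^{1/3}\}\cdot\operatorname{polylog}(2n/\delta).$$

The theorem also solves the dual used in [23], which splits $\mathcal E$ into forests $\mathcal E^1,\mathcal E^2$ with unary potentials $\theta_v/2\pm\lambda'_v$. Take

$$\lambda'_v=\tfrac12\Big(\sum_{e\in\mathcal E^2,\,e\ni v}\lambda_{e,v}-\sum_{e\in\mathcal E^1,\,e\ni v}\lambda_{e,v}\Big).$$

The energy of each forest is then half the sum of the node brackets in $U$, plus the brackets of its own edges. The two minimal energies therefore sum to at least $U(\lambda)$.

## 4. Comparison

The table lists worst-case bounds for precision $\delta n$ on a grid with a fixed label set.

| Method | Operations |
|---|---|
| Nesterov's scheme [23], started at distance $R_0$ from a smoothed optimum | $O(nR_0/\delta)$ |
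| Box-simplex solvers [25, 10] | $\tilde O(n/\delta)$ |
| Interior point method with separators [8] | $\tilde O(n^{3/2})$ |
| Theorem 1 | $\tilde O(n\min\{\delta^{-2/5},n^{1/3}\})$ |

Our bound equals the cost of $\tilde O(\delta^{-2/5})$ oracle calls of [23], although the algorithm uses the model directly rather than through that oracle. The comparison is asymptotic. The logarithmic factors are large, fast matrix multiplication is required, and we make no claim about practical speed or bit complexity.

## 5. Conclusion

On grids and planar graphs of bounded degree, a certified solution of the MAP relaxation can be computed with work nearly linear in the model size and accuracy exponent $2/5$. The weights were attached to a single level of the decomposition. We leave open whether weights on several levels lower the exponent further, and whether an exponent below $1$ is possible without small separators.

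## 6. Proofs

### 6.1. Proof of Lemma 1

By [21], a planar graph on $X$ can be split in linear time into two nonadjacent sets of at most $2|X|/3$ nodes and a separator of $O(\sqrt{|X|})$ nodes. Order the two sets recursively and place the separator between them. Since degrees are bounded, every prefix, and hence every cyclic interval, has $O(\sqrt{|X|})$ edges to the rest of $X$.

Let $B$ edges leave $X$. Count those that meet a cyclic interval of length $\lfloor|X|/2\rfloor$. The average count is $B/2-O(1)$, and shifting the interval changes the count by $O(1)$. Some interval therefore has count $B/2\pm O(1)$. Split $X$ into this interval and its complement.

At most $B/2+O(\sqrt{|X|})$ edges leave each half. Unrolling this recursion bounds the number of edges leaving any part $X$ by $\sum_{i\ge0}2^{-i}O(\sqrt{2^i|X|})=O(\sqrt{|X|})$. ∎

### 6.2. Proof of Lemma 2

Put $F=(1-\alpha)\operatorname{diag}\dot\varphi$, so that $W^{1/2}$ has derivative $FW^{1/2}$. Then $\dot P=(I-P)FP+PF(I-P)$, and likewise for $P_I$. Subtracting gives

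$$\dot\Pi=QF\Pi+\Pi FQ,\qquad Q=(I-P)-P_I .$$

The two projectors in $Q$ have orthogonal ranges, so $\|Q\|\le1$. Since $\Pi^2=\Pi$, Cauchy–Schwarz gives $\dot\Pi_{ii}^2\le4\Pi_{ii}\|(QF\Pi)_{i\cdot}\|^2$. Using $a\Pi_{ii}\le\tau_i$ twice,

$$\sum_i\tau_i\dot\psi_i^2=\sum_i\frac{a^2\dot\Pi_{ii}^2}{4\tau_i}\le a\|F\Pi\|_F^2=a\sum_i\Pi_{ii}F_{ii}^2\le(1-\alpha)^2\sum_i\tau_i\dot\varphi_i^2 .$$

Differentiating (3) at its minimizer gives $\dot S=2Y^\top FY$. The columns of $YS^{-1/2}$ are an orthonormal basis of the range of $\Pi$. Hence $\|S^{-1/2}\dot SS^{-1/2}\|_F\le2\|F\Pi\|_F$, and the same chain of inequalities finishes the proof. ∎

### 6.3. Proof of Lemma 3

**Existence** For given $w$ and $\gamma$, we have $\Delta x=2D^{1/2}\gamma+DA^\top\Delta y$. The first two equations of (6) become

$$\big(ADA^\top+\operatorname{diag}(0,\tilde S)\big)\Delta y=2(0,w)-2AD^{1/2}\gamma, \tag{10}$$

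which has a unique solution. By (2) and (5), the linear map $(w,\gamma)\mapsto(o,\chi)$ satisfies

$$\|o\|_*^2+\|\chi\|^2=\|w\|_*^2+\|\gamma\|^2. \tag{11}$$

So $\chi$ is an affine, $1$-Lipschitz function of $\kappa$. The last equation of (6) therefore has a unique solution $\kappa\ge0$, found from two solves of (10) and a quadratic equation. From $\|\chi\|\le\|w\|_*+\kappa$ we get

$$\kappa\le2L(\|w\|_*+\kappa_0)\le2L^{-5}\sqrt\rho .$$

Also $\|\chi\|=(\kappa-\kappa_0)/(1-\alpha/2)$.

**The reply** For cooling, (11) gives $\|o\|_*\le\kappa\le2L^{-8}\sqrt\rho$.

For a request, (3) gives $\Delta y_\partial^\top S(D)\Delta y_\partial\le\|D^{1/2}\Delta s\|^2$. Moreover, $\langle\Delta p,z\rangle=\langle\Delta x,A^\top y\rangle$ whenever $y_\partial=z$. With (3), this gives $\Delta p^\top S(D)^{-1}\Delta p\le\|D^{-1/2}\Delta x\|^2$.

Since $\tilde S\approx_4S(D)$ and $\|\gamma\|\le\|\chi\|$, it follows that $\|w\|_*=O(\|\chi\|)$. By (11),

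$$\|o\|_*^2\le\|w\|_*^2-\tfrac\alpha2\|\chi\|^2\le(1-\Omega(1/L))\|w\|_*^2\le(1-\beta)^2\|w\|_*^2 .$$

**Centering** Move $x$, $s$ and $\log\rho$ linearly from their old to their new values as $t$ runs through $[0,1]$. We have

$$\frac{\Delta x_i}{x_i}=(1+O(L^{-2}))\frac{\gamma_i+\chi_i}{\sqrt{x_is_i}},\qquad\frac{\Delta s_i}{s_i}=(1+O(L^{-2}))\frac{\gamma_i-\chi_i}{\sqrt{x_is_i}} .$$

Since $x_is_i\ge\rho/2$, both vectors have norm $O(L^{-5})$. This proves positivity and the bound on $\Delta\log(x/s)$.

As long as $\Psi(t)\le2\Psi_0$, we have $\rho\tau=(1+O(L^{-2}))xs$. Up to errors of norm $O(L^{-2}\kappa)$, therefore,

$$\sqrt{\rho\tau}\,\tfrac{d}{dt}\tfrac12\log(xs)=\gamma,\qquad\sqrt{\rho\tau}\,\dot\varphi=\chi. \tag{12}$$

Cooling contributes a vector of norm $O(\iota a\sqrt\rho)=O(\kappa_0/L)$ to $\sqrt{\rho\tau}\,\dot r$. Lemma 2 bounds the contribution of $\dot\psi$. Since $(1-\alpha)\|\chi\|\le(1-\alpha/2)(\kappa-\kappa_0)$,

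$$\|\sqrt{\rho\tau}\,\dot r+\kappa u\|\le(1-\alpha)\|\chi\|+O(\kappa_0/L)+O(L^{-2}\kappa)\le(1-\alpha/3)\kappa. \tag{13}$$

In particular $\|\dot r\|_\infty=O(L^{-5})$, so $L^3\|r(t)-\tilde r\|_\infty=O(L^{-2})$. Using $\cosh\le1+|\sinh|$, we obtain

$$\|g(t)-\tilde g\|=O(L^{-2})\big(\|g(t)\|+\sqrt N\big).$$

Suppose that $\Psi_0\le\Psi(t)\le2\Psi_0$. Then $\|g(t)\|\ge(\Psi_0-N)/\sqrt{N(1+a)}\ge\sqrt N$. Hence $g(t)/\|g(t)\|$ is within $O(L^{-2})$ of $u$, and (13) gives

$$\dot\Psi=\frac{L^3}{\sqrt\rho}\langle g,\sqrt{\rho\tau}\,\dot r\rangle\le\frac{L^3}{\sqrt\rho}\|g\|\,\kappa\,\big(-\alpha/3+O(L^{-2})\big)\le0 .$$

Thus $\Psi$ never exceeds $\Psi_0$. Finally, (12) gives $\|\sqrt{\rho\tau}\,\dot\varphi\|\le\frac32\kappa$, and integrating the second inequality of Lemma 2 bounds $\operatorname{dist}(S,S_{\rm new})$. ∎

### 6.4. Proof of Lemma 4

Put $\omega_j=m\|\Delta_j^+\|_*$ and $\omega_0=0$. If Lemma 3 applied to the earlier requests, then

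$$\|mo_{j-1}+d^-\|_*\le(1-\beta)\omega_{j-1}+|d|. \tag{14}$$

We have $m\Delta_j=J(f,0)+J(0,mo_{j-1}+d^-)$, and $\|J(0,o)^+\|_*\le\|o\|_*$ by (7). Hence

$$|\omega_j-\Lambda|\le(1-\beta)\omega_{j-1}+|d|. \tag{15}$$

This gives $\omega_j\le(\Lambda+|d|)/\beta$ and

$$\|w_j\|_*\le2L^{-4}(\Lambda+|d|)\le4L^{-4}K. \tag{16}$$

**Part (c)** The bounds (16) sum to at most $4L^2K$. By Lemma 3 and Minkowski's inequality, at every moment

$$\Big(\sum_C\ell_C^2\Big)^{1/2}=O\big(L^3K/\sqrt{a\rho}\big)+O(L^{-8})=O(1/L).$$

The second term accounts for cooling $O(a)$ cells. Thus $\tilde S\approx_2S$ persists, and by induction Lemma 3 applies to every step.

The same sum bounds the movement of $\zeta$ by $O(L^2K)$. By Cauchy–Schwarz, serving $w_j$ takes $O(a+L^6\sqrt a\,\|w_j\|_*/\sqrt\rho)=\tilde O(a)$ steps.

**Part (b)** After the stage, the two components of the mismatch are

$$d^++\sum_j(w_j-\Delta_j^+)=0,\qquad d^-+\sum_j(o_j-\Delta_j^-)=o_m .$$

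Cooling adds replies of total norm $O(L^{-8}\sqrt{a\rho})=O(L^{-4}K)$. By (5), replacing $\tilde S$ changes $|\cdot|$ by a constant factor. Now apply (16).

**Part (a)** By convexity, the square of the right side of (14) is at most $(1-\beta)\omega_{j-1}^2+|d|^2/\beta$. Identity (7) then gives

$$m^2\|\operatorname{out}\Delta_j\|^2\le\|f\|^2+(1-\beta)\omega_{j-1}^2-\omega_j^2+|d|^2/\beta .$$

Let $\bar\omega^2=\frac1m\sum_j\omega_j^2$. Averaging over $j$ yields

$$\|\bar f\|^2\le\|f\|^2-\beta\bar\omega^2+|d|^2/\beta .$$

By (15), $\Lambda\le\omega_j+\omega_{j-1}+|d|$, so $\Lambda^2\le6\bar\omega^2+3|d|^2$. Substituting proves (a). ∎

### 6.5. Proof of Lemma 5

**The initial state** The initial point is a state with $\zeta=0$, and it satisfies (4). Write $W^{1/2}A_\partial^\top=Z+Z'$, where $Z$ is supported on the penalty variables of the ports and $Z'$ on the marginals.

The columns of $Z$ are orthogonal, with equal norms of at least $\rho_0^{1/4}$, and $P_IZ=0$. On the marginals $W_{ii}\le1$, so $\|Z'\|=O(1)$. Thus $\|Y-Z\|=O(1)$, and $\Pi$ is within $O(\rho_0^{-1/4})$ of the projector onto the range of $Z$.

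Up to $O(L^{-4})$, it follows that $\tau_i=1+a/2$ on the penalty variables of ports and $\tau_i=1$ elsewhere. Hence $\|r\|_\infty=O(L^{-4})$ and $\Psi\le2N\le\Psi_0$.

We continue by induction over the steps. The choice of $\eta$ ensures $\Lambda\le K$, and Lemma 4(b) preserves $|d|\le4L^{-3}K$. It remains to maintain (4).

**Correcting the mismatch** Take $\hat\zeta$ at the start of the current stage, or at its end if the stage is complete. Apply (9) to the current states and this $\hat\zeta$. By Lemma 4, their mismatch is $O(L^{-2}\sqrt{a\rho})$.

Since $A_IW^{1/2}Y=0$ and $A_\partial W^{1/2}Y=S$, the pair $(\hat x,\hat y)$ satisfies the cell equations and has port values $\hat\zeta$. Row $i$ of $YS^{-1/2}$ has norm $\sqrt{\Pi_{ii}}\le\sqrt{\tau_i/a}$. Therefore

$$|\hat x_i-x_i|=O(L^{-2})\sqrt{W_{ii}\rho\tau_i}=O(L^{-2})x_i,\qquad|\hat s_i-s_i|=O(L^{-2})\sqrt{\rho\tau_i/W_{ii}}=O(L^{-2})s_i .$$

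So these are states, and $\langle\hat x,\hat s\rangle=O(\rho a^2)$ in each cell.

**The outer ports** Minimize $\sum_C\langle c,x\rangle$ over $x\ge0$, subject to the internal equations and to $p+p'=0$ for all twins. This program is feasible and bounded. Let $(x^*,y^*)$ be an optimal primal-dual pair, so that $x^*s^*=0$ and all twins are coupled.

The penalty columns force $|y^*|\le1$ on ports. By optimality, the penalty variables of a split row sum to at most $1$, so $|p^*|\le2$. Hence $z^*=\operatorname{in}\zeta^*$ and $\bar z^*=\operatorname{out}\zeta^*$ satisfy $z^*=R\bar z^*$ and $\|z^*\|^2=O(n/b)$.

By (2) and (7), on any block and on any union of blocks,

$$\|\operatorname{out}\hat\zeta-\bar z^*\|^2-\|\operatorname{in}\hat\zeta-z^*\|^2=\sum_C\langle\hat x-x^*,\hat s-s^*\rangle\le\sum_C\langle\hat x,\hat s\rangle=O(\rho n). \tag{17}$$

With $h=h_{k+1}$, convexity gives

$$\|z_{k+1}-z^*\|^2\le(1-h)\big(\|z_k-z^*\|^2+O(\rho_kn)\big)+h\|z^*\|^2 .$$

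Either $h=1$ or $\rho_k\le2h/b$. So the right side is at most $(1-h)\|z_k-z^*\|^2+h\,O(n/b)$. This proves the bound on $z_k$, and (17) gives the bound on $\bar z_k$.

**The range condition** At the start of a stage, $\operatorname{in}\hat\zeta$ is a convex combination of the block's parts of $z_{k-1}$ and $z_k$. Apply (2) to $(\hat x,\hat y)$ and $(x^0,0)$, and sum over the block. By (7),

$$\sum_C\big(\langle c,\hat x\rangle+\langle x^0,\hat s\rangle\big)\le\sum_C\big(\langle\hat x,\hat s\rangle+\langle c,x^0\rangle\big)+\|\operatorname{in}\hat\zeta\|^2=O(\rho_0n).$$

This bounds $x_i$ for penalty variables and $s_i$ for marginals. For penalty variables $s_i\le2$, and for marginals $x_i\le1$. Thus all $x_i$ and $s_i$ are $O(\rho_0n)$, while $x_is_i\ge\rho_T/2$. It follows that

$$\|\log(x/s)\|_\infty=O(\log(2n/\delta)+\log L)\le L/2 .$$

The next step changes this quantity by at most $1$, which closes the induction.

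Finally, $\Lambda_e\le\|e\|=O(\sqrt n)$ by (7). Every stage but the last in a block's round has $\eta\ge K/(2\Lambda_e)$. The total number of stages and steps is therefore $(nL/\delta)^{O(1)}<2^L$. ∎

### 6.6. Proof of Lemma 6

Summing over all stages of all blocks, define

$$\mathcal A=\sum\frac{\Lambda^2}{\eta\rho},\qquad\mathcal B=\sum\frac{|d|^2}{\eta\rho}.$$

Call a stage *final* if it is the last one of its block in a round.

**The mismatch terms** A non-final stage has $\Lambda\ge K/2$, and hence $|d|\le8L^{-3}\Lambda$.

A final stage has $\eta$ at least as large as that of the preceding stage of its block. Indeed, either $\eta=1$, or its predecessor used at most half of the remaining fraction. If cooling occurred between the two stages, then $\eta=1$.

By Lemma 4(b), the term of a final stage in $\mathcal B$ is therefore at most $O(L^{-6})$ times the sum of three quantities: its predecessor's terms in $\mathcal A$ and in $\mathcal B$, and $K^2/\rho=L^{-8}a$. The very first stage has $d=0$.

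There are $O((n/b^2)L/\iota)$ final stages, and $a/b^2=L^{20}\iota^2$. Absorbing the $\mathcal B$ term gives

$$\mathcal B=O(L^{-6}\mathcal A+L^7\iota n). \tag{18}$$

**Within a round** Put $\bar e_k=\bar z_k-\bar z_{k-1}$. In each block $\sum\eta=1$, so $\|\sum\bar f\|^2\le\sum\|\bar f\|^2/\eta$. Lemma 4(a) with $f=\eta e$ yields

$$\|\bar e_k\|^2\le\|e_k\|^2-\sum_{\text{stages of round }k}\frac1\eta\Big(\frac\beta6\Lambda^2-\frac2\beta|d|^2\Big). \tag{19}$$

**Between rounds** We have

$$e_{k+1}=(1-h_k)R\bar e_k+(h_k-h_{k+1})R\bar z_k,\qquad0\le h_k-h_{k+1}\le\iota h_k .$$

Lemma 5 gives $h_k\|\bar z_k\|^2=O(\rho_kn)$. By convexity,

$$\|e_{k+1}\|^2\le(1-h_k)\|\bar e_k\|^2+O(\iota^2\rho_kn).$$

If outer ports exist, then $b^2<n$, so $\delta=1/(ab)$ and $h_k\ge\iota$ for $k<T$. Hence

$$\frac{\|e_{k+1}\|^2}{\rho_{k+1}}\le\frac{\|\bar e_k\|^2}{\rho_k}+O(\iota^2n). \tag{20}$$

Without outer ports, (20) is trivial.

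**Summation** Divide (19) by $\rho_k$ and telescope with (20), starting from $e_0=0$. By (18),

$$\frac{\|\bar e_T\|^2}{\rho_T}+\frac\beta6\mathcal A\le\frac2\beta\mathcal B+O(L\iota n)=O(L^{-4}\mathcal A+L^9\iota n).$$

Since $\beta=L^{-2}$, we conclude that

$$\mathcal A=O(L^{11}\iota n),\qquad\|\bar e_T\|^2=O(L^9\iota\rho_Tn).$$

The number of final stages equals $\sum\eta$ and is $\tilde O(n/a^2)$. By Cauchy–Schwarz, the number of other stages is at most

$$\sum\frac{2\Lambda}K\le\frac{2L^4}{\sqrt a}\Big(\mathcal A\sum\eta\Big)^{1/2}=\tilde O(n/a^2).$$

For the last claim we may assume that outer ports exist. Then $\rho_T\le\iota/b=L^{-10}\delta$ and $h_T\le\iota$. The vector

$$z_T-R\bar z_T=-(1-h_T)R\bar e_T-h_TR\bar z_T$$

therefore has norm $O(L^{9/2}\iota\sqrt{n/b})$. Multiplying by $\sqrt{n/b}$ proves the claim. ∎

### 6.7. Proof of Lemma 7

We use three known facts.

- Matrices of order $\nu$ can be multiplied in $O(\nu^{5/2})$ operations [7]. The usual block recursions give the same bound for inversion and Cholesky factorization.
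- A symmetric matrix of order $\nu$ can be diagonalized with relative backward error $\xi$ in $O(\nu^{5/2}\operatorname{polylog}(\nu/\xi))$ operations [26]. The nearly orthogonal factor can be made orthogonal by a Cholesky factorization.
- A normalized random sign matrix with $\nu$ rows preserves the squared norm of a fixed vector within $1\pm\xi$, except with probability $2e^{-\Omega(\xi^2\nu)}$ [1].

**Updating a factorization** Let $X$ be a cell or a block, and factorize along the tree of Lemma 1. In a cell, the leaves are nodes and contribute their columns' terms of $ADA^\top$. Penalty columns are assigned to a node involved in their row. In a block, the leaves are cells and contribute $\tilde S_C$.

At a tree node $X'$, add the Schur complements of its children to obtain a matrix $F$. Eliminate the rows that do not correspond to edges leaving $X'$, and store the inverse of the pivot block $F_{11}$. The matrix $F$ has order $\nu=O(\sqrt{|X'|})$, and all pivot blocks are positive definite. At the root, add the remaining term of (10) or (8) and invert.

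Construction costs $\tilde O(|X|^{5/4})$. Storing the factorization, copying it, or solving one system costs $\tilde O(|X|)$.

If $F$ changes by $GH^\top$, Woodbury's identity updates $F_{11}^{-1}$, and the Schur complement changes by

$$(G_2-F_{21}F_{11}^{-1}G_1)\,(I+H_1^\top F_{11}^{-1}G_1)^{-1}\,(H_2^\top-H_1^\top F_{11}^{-1}F_{12}).$$

The inner dimension does not grow. Whenever it exceeds the order of the matrix, we multiply the factors out. An update of inner dimension $k=O(\nu)$ costs $O(\nu^2\sqrt k)$, by multiplication in $k\times k$ blocks. Summing over the tree, a factored change of total rank $k\ge1$ at the leaves costs

$$\tilde O(|X|\sqrt k). \tag{21}$$

In each cell we maintain such a factorization for $D$, and another for $D^{1-\alpha}$ with no added root term. The second solves systems in $AD^{1-\alpha}A^\top$ and $A_ID^{1-\alpha}A_I^\top$. It also contains the explicit matrix $S(D^{1-\alpha})\approx_{L^{-2}}S$.

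**Choosing the updates** Consider positive definite matrices $M_i(t)$, $0\le t<2^L$, with known bounds

$$\operatorname{dist}(M_i(t-1),M_i(t))\le\ell_i(t),\qquad\sum_i\ell_i(t)^2\le1 .$$

Suppose that estimates $\hat M_i(t)\approx_\xi M_i(t)$ are available. We maintain $\tilde M_i(t)\approx_{\xi_t}M_i(t)$, where $\xi_t=(1+3\operatorname{ones}(t))\xi\le4L\xi$ and $\operatorname{ones}(t)$ counts the binary ones of $t$. Start with $\tilde M_i(0)=\hat M_i(0)$.

At time $t$, let $2^j$ be the largest power of two dividing $t$. Put $t'=t-2^j$, and let $\ell_i$ be the sum of $\ell_i(\cdot)$ over $(t',t]$. Minkowski's inequality gives $\sum_i\ell_i^2\le4^j$.

If $\ell_i\le\xi$, put $\tilde M_i(t)=\tilde M_i(t')$. Otherwise we *examine* $i$. Diagonalize $\hat M_i(t)$ relative to $\tilde M_i(t')$. Keep the eigenvalues whose logarithms exceed $\xi_{t'}+2\xi$ in absolute value, and replace the others by $1$. Let $\tilde M_i(t)$ be the resulting matrix. In both cases the error is at most $\xi_{t'}+3\xi=\xi_t$.

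By the Courant–Fischer theorem, each kept eigenvalue corresponds to an eigenvalue of $M_i(t)$ relative to $M_i(t')$ whose logarithm exceeds $\xi$ in absolute value. There are at most $\ell_i^2/\xi^2$ of these. So both the number of examined indices and the total rank of the change from $t'$ are at most $4^j/\xi^2$.

We retain the factorizations for the at most $L+1$ times obtained by clearing the lowest ones of $t$. The factorization at $t$ is obtained by updating a copy of the one at $t'$. By (21), this costs $\tilde O(2^j|X|/\xi)$. The average of $2^j$ over any initial interval of times is at most $L$.

**Cells** Apply this scheme to the scalars $x_i/s_i$, with $\xi=L^{-3}/4$ and time counted in steps of the cell. Lemma 3 supplies the movement bound. We obtain $D$ and both factorizations at amortized cost $\tilde O(a^2)$ per step.

As in [27], estimate $\Pi_{ii}$, the squared norm of row $i$ of $\Pi$, by applying $P-P_I$ to $L^{12}$ fresh random sign vectors. Compute each projection with $L$ Richardson iterations, preconditioned by the factorization for $D^{1-\alpha}$. Each iteration reduces the Euclidean error of the projection by a factor $O(L^{-2})$.

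This yields $\tilde\tau$ to the required precision in $\tilde O(a^2)$ operations. Conditional on the past, it fails with probability $e^{-\Omega(L^2)}$. A union bound over fewer than $2^L$ steps gives the probability claim.

**Blocks** Apply the scheme to the matrices $S_C$, with $\xi=2L^{-2}$ and time counted in stages. Lemma 4(c) supplies the movement bound, and $4L\xi\le1$.

By (4) and the private columns of the ports, the eigenvalues of every $S_C$ lie between $e^{-O(L)}$ and $e^{O(L)}$. A diagonalization with backward error $e^{-O(L)}$ is thus an exact diagonalization of an estimate of accuracy $\xi$.

The number of examined cells is at most $\min\{O(a),4^j/\xi^2\}=\tilde O(2^j\sqrt a)$. Each costs $\tilde O(a^{5/2})$.

The matrix $\tilde S_C$ can differ between times $t-1$ and $t$ only if $C$ was examined at time $t$, or at a time $t-2^i$ with $i<j$. This again concerns $\tilde O(2^j\sqrt a)$ cells. For each of them we recompute $\tilde S_C^{-1}$ and the roots of its stored factorizations, at cost $\tilde O(a^{5/2})$.

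Together with (21) for $|X|\le a^3$, these updates cost $\tilde O(2^ja^3)$, which is $\tilde O(a^3)$ amortized. A stage also makes $\tilde O(1)$ solves of (8) and $\tilde O(a)$ cell steps, within the same bound. Initialization costs $\tilde O(n\sqrt b)\le\tilde O(na)$. ∎

### 6.8. Proof of Lemma 8

Let $\Gamma$ be the sum of $|\hat p+\hat p'|+|\hat y-\hat y'|$ over all outer twins. All other twins are coupled. By Cauchy–Schwarz and Lemma 6,

$$\Gamma=O\big(\sqrt{n/b}\,\|z_T-R\bar z_T\|\big)=O(L^{-5}\delta n).$$

The repair of an edge produces the required marginals. The mass it removes is at most the total violation of that edge's marginalization rows. Since the potentials lie in $[0,1]$, the cost rises by at most this mass. The violations of all rows sum to at most $\Gamma$ plus the sum of the penalty variables. Hence

$$\langle\theta,\mu\rangle\le\sum_C\langle c,\hat x\rangle+\Gamma .$$

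Let $\Sigma$ be the sum of $\hat y$ over all normalization rows. The inequalities $\hat s>0$ give $U(\lambda)\ge\Sigma-\Gamma$.

In each cell,

$$\langle c,\hat x\rangle=\langle\hat x,\hat s\rangle+\langle\hat y,Ax^0\rangle+\langle\hat p,\hat y_\partial\rangle .$$

The vector $Ax^0$ equals $1$ on normalization rows and $0$ on the other internal rows. On twins it has opposite values of modulus at most $1$. Summing over cells and using (7),

$$\sum_C\langle c,\hat x\rangle\le O(\rho_Tn)+\Sigma+\Gamma+\|z_T\|^2-\|\bar z_T\|^2 .$$

The last difference vanishes if there are no outer ports. Otherwise $\rho_T\le1/b$, and Lemmas 5 and 6 bound it by

$$\|z_T-R\bar z_T\|\,(\|z_T\|+\|\bar z_T\|)=O(L^{-5}\delta n).$$

Since $\rho_T\le L^{-10}\delta$, the gap is $O(L^{-5}\delta n)\le\delta n$. ∎

### 6.9. Proof of Theorem 1

By Lemmas 6 and 7, an accurate run costs $\tilde O(na+(n/a^2)\,a^3)=\tilde O(na)$ operations. Computing (9) takes one exact factorization per cell, or $\tilde O(n\sqrt a)$ operations in total. The repair and the tests of feasibility and of the gap take $O(n)$.

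Restart the algorithm if it exceeds this operation bound, meets an undefined operation, or fails a test. Any output is then correct. By Lemmas 7 and 8, each attempt succeeds with probability at least $1/2$. The expected cost is therefore $\tilde O(na)$, where $a=\min\{\delta^{-2/5},n^{1/3}\}$. ∎
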